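# Least Trimmed Squares asymptotics: Which errors allow oracle inference?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least Trimmed Squares (LTS) regression has the oracle property when it is asymptotically equivalent to least squares on the unknown 'good' observations. The existing theory restricts the tails of the good errors and asks the 'outlier' errors to be about as large as the good extremes. For a fixed number of regressors and a known majority count of good observations, we replace these restrictions by a weaker overlap condition, and we expand the scale estimator to higher order. For bounded, non-degenerate regressors with an intercept and at least one slope, the condition is also necessary for the oracle property to hold against all outliers of given minimal sizes. In that setting, and provided the infeasible t-statistics are tight, we find all error distributions for which the oracle property holds throughout the LTS model. A symmetric distribution with an eventually monotone density qualifies exactly when it has unbounded support and is attracted to the normal law.

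## 1 Introduction

Applied researchers often remove atypical observations and then report least squares standard errors for the remaining data. The Least Trimmed Squares (LTS) estimator of Rousseeuw (1984) formalizes the first step: among all sub-samples of a given size $h$, it keeps the one that least squares fits best. The second step is justified if LTS behaves like least squares on the truly good observations. We ask for which errors this oracle property holds.

With identically distributed errors it generally fails, and the limit distribution involves the error density (Butler, 1982; Víšek, 2006). Berenguer-Rico, Johansen and Nielsen (2023) proposed the LTS model, in which outlier errors fall outside the range of the good errors, and proved the oracle property in the location-scale case. The closest work to ours is Berenguer-Rico and Nielsen (2023), henceforth BN, whose Theorem 3.4 covers regression with leverage. We refer throughout to the discussion paper version. Berenguer-Rico and Nielsen (2026) treat cointegrated regressions.

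These papers give sufficient conditions. BN require the two extreme good errors to be of the same order, to grow more slowly than $n^{1/4}$, and to exceed the intermediate extremes by a constant factor. This excludes $t$ errors with at most four degrees of freedom, as well as unequal polynomial tails. In addition, every outlier error must be asymptotically as large as the smaller of the two extremes. To our knowledge, it is not known which of these restrictions are needed.

We first prove the oracle expansion under a condition that compares the $k$th largest good error with the $k$th smallest outlier error. No independence or population moments are assumed, and the theorem of BN is a special case. The remainder for the scale estimator improves from $o_P(h^{-1/2})$ to $o_P(h^{-1})$ after an explicit correction. This is the accuracy needed for tests that compare trimmed sums of squares.

Next, we prove a converse for bounded regressors with an intercept and at least one slope. If the overlap condition fails, then some outliers respecting the given minimal sizes destroy the oracle property.

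Finally, in that setting we turn the condition into an exact criterion on the error distribution. In the LTS model, $t_d$ errors qualify if and only if $d\ge2$, which includes a case with infinite variance. Centred skew-normal errors qualify if and only if the shape parameter is at most one in absolute value. Beyond that point, LTS can lose $n^{1/2}$-consistency even without leverage. For normal errors, a lower bound $v_n$ on the absolute outlier errors guarantees the oracle property if and only if $v_n^2-\log n\to\infty$. BN need $v_n^2\ge\{2+o(1)\}\log n$.

Section 2 sets out the estimator and the model. Section 3 states the results, Section 4 has examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 The LTS estimator and the LTS model

Consider the regression
$$y_i=x_i'\beta+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
where $\sigma>0$ and $x_i\in\mathbb R^p$ with $p$ fixed. The variables may depend on $n$, so normalized trends and random walks are allowed. The good observations form an unknown set $G$ of known size $h$. There are $q=n-h$ outliers, and $1\le q<h$.

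For an $h$-subset $\zeta$ of $\{1,\dots,n\}$, let
$$S_\zeta=\sum_{i\in\zeta}x_ix_i',\qquad \hat\beta_\zeta=S_\zeta^{-1}\sum_{i\in\zeta}x_iy_i,\qquad \hat\sigma^2_\zeta=\frac1h\sum_{i\in\zeta}(y_i-x_i'\hat\beta_\zeta)^2 .$$
Let $\mathcal M_n$ be the collection of sets minimizing $\hat\sigma_\zeta^2$. Each $\zeta\in\mathcal M_n$ gives an LTS estimator, while $\zeta=G$ gives the infeasible least squares estimator. We write
$$V^2=\sum_{i\in G}\varepsilon_i^2,\qquad m_n=\min\Big(\big|\min_{i\in G}\varepsilon_i\big|,\ \big|\max_{i\in G}\varepsilon_i\big|\Big).$$

The following is the LTS model with a general distribution in place of the normal. It is not needed until Section 3.5.

**Model 2.1.** The set $G$ is non-random and $h/n\to\lambda\in(1/2,1)$. The good errors are independent of the good regressors. They are i.i.d. with a fixed distribution $F$ that has mass on both sides of zero. Every outlier error lies outside $[\min_{G}\varepsilon_i,\max_G\varepsilon_i]$. The outliers may depend on the good sample in any way.

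## 3 LTS asymptotics

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $a_+=\max(a,0)$.

### 3.1 Boundedness

Every $h$-subset contains at least $h-q$ good observations. Define
$$\kappa_n=\min_{J\subset G,\ \#J=h-q}\ \lambda_{\min}\Big(\frac1h\sum_{i\in J}x_ix_i'\Big).$$
To allow for infinite variance, errors are measured on a scale $s=s_n>0$, which may be random.

**Assumption 3.1.** Suppose

(i) *Good regressors:* $1/\kappa_n=O_P(1)$;

(ii) *All regressors:* $\sum_{i=1}^n|x_i|^2=O_P(h)$;

(iii) *Infeasible estimator:* $V=O_P(s\sqrt h)$ and $\sum_{i\in G}x_i\varepsilon_i=O_P(s\sqrt h)$.

Part (i) is a subset eigenvalue condition of the kind used by Bhatia, Jain and Kar (2015). It follows from the condition of BN on the frequency of small regressors; see Appendix B. Part (iii) gives $\hat\beta_G-\beta=O_P(s/\sqrt h)$. We use a finite sample variant of the boundedness theorem of BN.

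**Theorem 3.1.** If $\kappa_n>0$, then all $S_\zeta$ are invertible and $\max_{\zeta\in\mathcal M_n}|\hat\beta_\zeta-\beta|\le2\sigma V/\sqrt{h\kappa_n}$.

### 3.2 Measuring overlap

Order the data in three ways:

- $g_1\ge\dots\ge g_h$ are the absolute good errors. The set $I_k\subset G$ indexes the first $k$ of them, with ties broken by index.
- $c_1\le\dots\le c_q$ are the absolute outlier errors.
- $\ell_1\ge\dots\ge\ell_n$ are the lengths $|x_i|$ of all regressors.

Define
$$d_k=(c_k-g_k)_+,\qquad P_k=\sum_{i\in I_k}x_i\varepsilon_i,\qquad W_k=|P_k|+g_k\sum_{j\le k}\ell_j,\qquad H_k=\frac1h\sum_{j\le k}\ell_j^2 .$$

**Assumption 3.2.** *Overlap:* $\Delta_n+\Gamma_n=o_P(1)$, where
$$\Delta_n=\max_{1\le k\le q}\frac{W_k}{s\sqrt h+hd_k/\ell_k},\qquad \Gamma_n=\max_{1\le k\le q}\frac{H_k}{1+d_k/(s\ell_k)} .$$

To interpret this, suppose that about $k$ good observations are exchanged for outliers. The normal equations are then perturbed by about $W_k$. However, the exchange only pays if the coefficient has moved by about $d_k/\ell_k$. A small $\Delta_n$ means that each perturbation is either negligible relative to sampling error or too weak to sustain the required move. The quantity $\Gamma_n$ does the same for the moment matrix. Good and outlier errors are allowed to interlace.

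### 3.3 Main result

We say that LTS has the *oracle property* if
$$\max_{\zeta\in\mathcal M_n}\Big\{\frac{\sqrt h\,|\hat\beta_\zeta-\hat\beta_G|}{s}+\frac{|\hat\sigma^2_\zeta-\hat\sigma^2_G|}{s^2}\Big\}=o_P(1).$$

**Theorem 3.2.** Suppose Assumptions 3.1, 3.2. Let $R_n=\sum_{k\le q}(g_k^2-c_k^2)_+$. Then, uniformly in $\zeta\in\mathcal M_n$,

(a) $\sqrt h\,|\hat\beta_\zeta-\hat\beta_G|=O_P\{s(\Delta_n+\Gamma_n)\}$ and $\|S_\zeta-S_G\|=o_P(h)$;

(b) $|S_\zeta^{1/2}(\hat\beta_\zeta-\beta)-S_G^{1/2}(\hat\beta_G-\beta)|=o_P(s)$;

(c) $h(\hat\sigma_G^2-\hat\sigma_\zeta^2)/\sigma^2=R_n+o_P(s^2)$, where $R_n=o_P(hs^2)$.

In particular, LTS has the oracle property.

Theorem 3.4 of BN asserts (b) with $s=1$, together with $\sqrt h(\hat\sigma_\zeta^2-\hat\sigma_G^2)=o_P(1)$. It therefore follows from Theorem 3.2 and the next result.

**Proposition 3.1.** The assumptions of Theorem 3.4 of BN, recalled in Appendix B, imply Assumptions 3.1, 3.2 with $s=1$, and $R_n=o_P(\sqrt h)$.

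**Remark 3.1.** Suppose some regressors with zero coefficients are deleted. Then $\ell_k$ and $|P_k|$ cannot increase, $\kappa_n$ cannot decrease, and $R_n$ is unchanged. So (c) applies to both regressions and $R_n$ cancels. The difference of the two trimmed sums of squares equals its infeasible counterpart up to $o_P(s^2)$, even if the two fits select different sub-samples.

### 3.4 Necessity of the overlap condition

**Assumption 3.3.** Suppose $p\ge2$, the first regressor equals one, and $|x_i|\le B$ for $i\in G$ and a constant $B$. Suppose Assumption 3.1(i, iii) holds with $s=V/\sqrt h$, and that $V>0$ with probability tending to one.

With this scale, Assumption 3.1(iii) says that the infeasible t-statistics are tight.

A *contamination* is a choice, for each $n$, of outlier errors and regressors, which may depend on the good sample. Its regressors have first coordinate one and are bounded by some constant not depending on $n$. The constant may vary between contaminations.

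Let $0\le f_1\le\dots\le f_q$ be lower bounds for the outliers and let $\vartheta\in\{-1,1\}$ be a sign. Both may be random and depend on $n$. Put $d_k^*=(f_k-g_k)_+$ and
$$\Delta_n^*=\max_{k\le q}\frac{|P_k|+kg_k}{V+hd_k^*},\qquad\Gamma_n^*=\max_{k\le q}\frac{k/h}{1+d_k^*/s}.$$

**Theorem 3.3.** Suppose Assumption 3.3. The following are equivalent.

(a) The oracle property holds for every contamination with $c_k\ge f_k$ for all $k$.

(b) It holds for every contamination with $c_k>f_k$ for all $k$ whose errors all have sign $\vartheta$.

(c) $\Delta_n^*+\Gamma_n^*=o_P(1)$.

### 3.5 The permitted error distributions

Let $\varepsilon\sim F$ and define
$$U(t)=\mathsf E\varepsilon^21_{(|\varepsilon|\le t)},\qquad M(t)=\mathsf E|\varepsilon|1_{(|\varepsilon|\ge t)},\qquad \pi(t)=\min\{\mathsf P(\varepsilon>t),\mathsf P(\varepsilon<-t)\}.$$
The distribution $F$ is in the domain of attraction of the normal law, written $F\in\mathrm{DAN}$, when $U$ is slowly varying. There is then a sequence $a_N$, regularly varying with index $1/2$, such that $NU(a_N)/a_N^2\to1$. When $\pi(t)>0$, put
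$$\rho(t)=a_N/N\qquad\text{with }N=\lceil1/\pi(t)\rceil .$$
This is the order of the sampling error at the sample size where the lighter tail reaches $t$. If the variance is finite, then $\rho(t)$ is of exact order $\pi(t)^{1/2}$.

**Theorem 3.4.** Consider Model 2.1 and suppose Assumption 3.3. The oracle property holds for every contamination allowed by the model if and only if

(i) $F\in\mathrm{DAN}$;

(ii) $\pi(t)>0$ for all $t$;

(iii) $\displaystyle\omega(t)=\sup_{u\ge0}\frac{M(t-u)}{u+\rho(t)}\to0$ as $t\to\infty$.

If these conditions hold and $F$ has mean zero, then $S_\zeta^{1/2}(\hat\beta_\zeta-\beta)/\hat\sigma_\zeta\to\mathsf N(0,I_p)$ in distribution for any choice of $\zeta\in\mathcal M_n$.

**Remark 3.2.** Here Assumption 3.1(iii) is automatic if $F$ is symmetric, or if $F\in\mathrm{DAN}$ has mean zero. See Appendix A.4.

**Corollary 3.1.** In the setting of Theorem 3.4, suppose that $|\varepsilon|$ has a density $\psi$ on some half-line $(t_0,\infty)$ with $t\psi(t)\to0$. This holds for any eventually monotone density. Then

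(a) given (i) and (ii), condition (iii) is equivalent to $M(t)=o\{\rho(t)\}$;

(b) if $F$ is symmetric, (i)–(iii) hold exactly when $F\in\mathrm{DAN}$ and $F$ has unbounded support.

## 4 Examples

Examples 4.1–4.5 suppose Assumption 3.3. We call $F$ *permitted* if it satisfies (i)–(iii) of Theorem 3.4. Details for Examples 4.3–4.6 are in Appendix C.

### 4.1 Error distributions

**Example 4.1. Student errors.** By Corollary 3.1(b), $t_d$ is permitted if and only if $d\ge2$. Since $m_n$ is of order $n^{1/d}$, the growth condition of BN needs $d>4$.

**Example 4.2. Unequal polynomial tails.** Let $F$ have mean zero and a density whose two tails are asymptotically proportional to $|t|^{-\alpha_1-1}$ and $|t|^{-\alpha_2-1}$, where $2<\alpha_1\le\alpha_2$. Then $M(t)\asymp t^{1-\alpha_1}$ and $\rho(t)\asymp t^{-\alpha_2/2}$. So $F$ is permitted if and only if $\alpha_2<2\alpha_1-2$.

**Example 4.3. Skew-normal errors.** Let $F$ be the distribution with density $2\varphi(t)\Phi(\alpha t)$, shifted to have mean zero. It is permitted if and only if $|\alpha|\le1$.

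The failure does not rely on leverage. Let $\alpha>1$ and take any contamination whose errors lie at most one unit below the smallest good error. Then, for every $\gamma>1/(1+\alpha^2)$,
$$n^{\gamma}\min_{\zeta\in\mathcal M_n}|\hat\beta_\zeta-\beta|\to\infty\quad\text{in probability.}\tag{4.1}$$

**Example 4.4. Clustered extremes.** Let $F$ be symmetric on the integers, with $\mathsf P(|\varepsilon|\ge j)=\exp(-\gamma^j)$ for $j\ge1$ and some $\gamma>1$. It is permitted if and only if $\gamma<2$. Thus the density condition in Corollary 3.1(b) cannot simply be dropped.

### 4.2 Overlap and unbounded regressors

**Example 4.5. Outliers inside the normal range.** Let the good sample be as in Model 2.1 with standard normal errors, and let $v_n\ge0$ be deterministic. The oracle property holds for every contamination with $c_1\ge v_n$ if and only if
$$v_n^2-\log n\to\infty .$$
In that case $R_n=o_P(\sqrt h)$, so both conclusions of BN hold.

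**Example 4.6. Unbounded regressors.** Consider Model 2.1 with $t_d$ errors and Assumption 3.1(i). Suppose $\sum_{i=1}^n|x_i|^\nu=O_P(h)$, where $\nu>0$ and $1/\nu+1/d<1/2$. Then Theorem 3.2 applies with $s=1$. In contrast to BN, the regressors may have heavier tails than the errors.

## 5 Discussion

In the setting of Theorem 3.4, heavy symmetric tails are harmless for LTS as long as the density is regular and the central limit theorem applies. Skewness is more serious, because outliers just beyond the light tail displace good observations in the heavy tail.

The necessity results concern the worst case over contaminations, and they assume bounded regressors with at least one slope. For a particular contamination, for unbounded regressors, or in the location model, we have only shown Assumption 3.2 to be sufficient. We have also taken $h$ as known.

## A Proofs

For $b\in\mathbb R^p$ let $r_i=r_i(b)=\varepsilon_i-x_i'b$, and put $b_\zeta=(\hat\beta_\zeta-\beta)/\sigma$. Call an $h$-set $\zeta$ *optimal at* $b$ if it minimizes $\sum_{i\in\zeta}r_i(b)^2$. In that case $\tau=\max_{i\in\zeta}|r_i|$ satisfies $\tau\le|r_j|$ for all $j\notin\zeta$.

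Every $\zeta\in\mathcal M_n$ is optimal at $b_\zeta$, since otherwise another set would have a smaller sum of squares even before refitting. This observation underlies the concentration step of Rousseeuw and Van Driessen (2006).

### A.1 Boundedness

**Proof of Theorem 3.1.** Any $h$-set $\zeta$ contains a set $J\subset G$ of size $h-q$, so $S_\zeta$ is invertible. For $\zeta\in\mathcal M_n$ and $b=b_\zeta$ we have $\sum_\zeta r_i^2\le V^2$. Hence
$$\sqrt{h\kappa_n}\,|b|\le\Big\{\sum_J(x_i'b)^2\Big\}^{1/2}\le\Big(\sum_J\varepsilon_i^2\Big)^{1/2}+\Big(\sum_Jr_i^2\Big)^{1/2}\le2V.\qquad\square$$

We work on the event $\kappa_n>0$. Removing the $q$ longest regressors from $G$ leaves $h-q$ regressors of length at most $\ell_q$. Therefore
$$\ell_q^2\ge\kappa_n .\tag{A.1}$$

### A.2 Main result

As in BN, split the misclassified observations into the admitted outliers $A=\zeta\setminus G$ and the discarded good observations $D=G\setminus\zeta$. These sets have a common size $w\le q$. Define
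$$E(\zeta,b)=\sum_\zeta x_ir_i-\sum_Gx_ir_i=\sum_Ax_ir_i-\sum_Dx_ir_i .$$
Write the sum over $D$ as a sum over $D\cup I_k$ less a sum over $I_k\setminus D$. For any $k$ this gives
$$E(\zeta,b)=\sum_Ax_ir_i+\sum_{I_k\setminus D}x_ir_i-P_k-\sum_{D\setminus I_k}x_i\varepsilon_i+\sum_{D\cup I_k}x_ix_i'b .\tag{A.2}$$
The normal equations give
$$E(\zeta,b_\zeta)=S_G(b_\zeta-b_G).\tag{A.3}$$

**Lemma A.1.** If $\zeta$ is optimal at $b$, then
$$|E(\zeta,b)|\le5\Delta_n(s\sqrt h+2h|b|)+6\Gamma_n(1+2|b|/s)h|b|,$$
$$\|S_\zeta-S_G\|\le2h\Gamma_n(1+2|b|/s).$$

**Proof.** The case $w=0$ is trivial. Otherwise let $k=\lceil w/2\rceil$, so that $2k-1\le w\le2k$.

At most $k-1$ members of $D$ have $|\varepsilon_i|>g_k$, and at most $k-1$ have $|x_i|>\ell_k$. Some member has neither property, so $\tau\le g_k+\ell_k|b|$. Likewise, some member of $A$ has $|\varepsilon_i|\ge c_k$ and $|x_i|\le\ell_k$, so $\tau\ge c_k-\ell_k|b|$. Thus $d_k/\ell_k\le2|b|$, and
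$$W_k\le\Delta_n(s\sqrt h+2h|b|),\qquad H_k\le\Gamma_n(1+2|b|/s).\tag{A.4}$$

Let $\Lambda_k=\sum_{j\le k}\ell_j$ and note that $\ell_k\Lambda_k\le hH_k$. The first two sums in (A.2) involve at most $3k$ distinct indices, all in $\zeta$. Together they are bounded by
$$3\Lambda_k\tau\le3g_k\Lambda_k+3hH_k|b|.$$
The sum over $D\setminus I_k$ is bounded by $2g_k\Lambda_k$, and the last sum by $3hH_k|b|$. Hence $|E|\le5W_k+6hH_k|b|$.

Finally, $S_\zeta-S_G$ is a difference of two positive semidefinite matrices of norm at most $2hH_k$, so its norm is at most $2hH_k$. Apply (A.4). $\square$

**Proof of Theorem 3.2.** Let $\Omega_n=\Delta_n+\Gamma_n$, $\zeta\in\mathcal M_n$ and $b=b_\zeta$. All bounds below are uniform in $\zeta$.

(a) Theorem 3.1 gives $|b|=O_P(s)$. By (A.3) and Lemma A.1,
$$\kappa_n|b-b_G|\le O_P(1)\,\Omega_n\,(s/\sqrt h+|b|).$$
Insert $|b|\le|b-b_G|+O_P(s/\sqrt h)$. Since $\Omega_n=o_P(1)$ and $1/\kappa_n=O_P(1)$, the term in $|b-b_G|$ can be absorbed on the left. This gives the first claim, and also $|b|=O_P(s/\sqrt h)$. The second claim follows from Lemma A.1.

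(b) The difference equals $\sigma S_\zeta^{1/2}(b-b_G)+\sigma(S_\zeta^{1/2}-S_G^{1/2})b_G$. The matrix square root is uniformly continuous on bounded sets of positive semidefinite matrices. Applying this to $S_\zeta/h$ and $S_G/h$ gives $\|S_\zeta^{1/2}-S_G^{1/2}\|=o_P(\sqrt h)$. Both terms are therefore $o_P(s)$.

(c) For $z\in\mathbb R^p$, define
$$R(z)=\max_{\#\zeta'=h}\Big\{\sum_Gr_i(z)^2-\sum_{\zeta'}r_i(z)^2\Big\}.$$
Since $g_k^2-c_k^2$ is non-increasing in $k$, we have $R(0)=R_n$. Since $\zeta$ is optimal at $b$,
$$h(\hat\sigma_G^2-\hat\sigma_\zeta^2)/\sigma^2=R(b)-(b-b_G)'S_G(b-b_G)=R(b)+o_P(s^2).$$

The function $t\mapsto R(tb)$ is a maximum of finitely many polynomials. So $[0,1]$ splits into finitely many intervals, on each of which one set $\zeta'$ is optimal at $tb$. On such an interval the derivative is $2b'E(\zeta',tb)$. Lemma A.1 and $|b|=O_P(s/\sqrt h)$ bound it by $O_P(1)\Omega_ns^2$, uniformly in $t$. Hence $R(b)=R_n+o_P(s^2)$.

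If $g_k>c_k$, then $d_k=0$, and (A.1) gives $kg_k\sqrt{\kappa_n}\le W_k\le\Delta_ns\sqrt h$. Therefore
$$R_n\le\kappa_n^{-1}\Delta_n^2s^2h\sum_{k\ge1}k^{-2}=o_P(hs^2).\qquad\square$$

### A.3 Necessity of the overlap condition

**Proof of Theorem 3.3.** Suppose all regressors are bounded by $L\ge1$ and $c_k\ge f_k$ for all $k$. Then $\Delta_n\le L^2\Delta_n^*$ and $\Gamma_n\le L^3\Gamma_n^*$. So (c) implies (a) by Theorem 3.2. Clearly (a) implies (b).

Suppose (b). Multiplying all errors by $\vartheta/s$, and the bounds $f_k$ by $1/s$, changes neither $\mathcal M_n$ nor the statements to be proved. We may thus take $\vartheta=1$, $s=1$ and $V^2=h$. Note that $B\ge1$. Fix $0<\delta<1$.

*Step 1. Test contaminations.* Let $e_1,e_2$ be the first two unit vectors. For $k\le q$, $c>f_k$ and a constant $L\ge0$, define $\mathcal C(k,c,L)$ as follows. There are $k$ outliers with error $c$ and regressor $x_*=e_1+Le_2$. The others have regressor $e_1$ and error $c+f_q+V+2V/\sqrt{h\kappa_n}$.

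By Theorem 3.1, these other outliers have residuals above $V$ at any LTS estimator, so they belong to no minimizer. Statement (b) applies to $\mathcal C(k,c,L)$, also when $k$ and $c$ are random.

*Step 2. $\Gamma_n^*$ vanishes.* Let $k$ be the first maximizer in $\Gamma_n^*$. Take $c=g_k+d_k^*+1$ and $L=12B/\delta^2$. On the event $\Gamma_n^*>\delta$ we have $k>\delta h$, $d_k^*<1/\delta$ and $g_k\le\sqrt{h/k}<1/\delta$. Thus $c\le3/\delta$.

The vector $(c/L)e_2$ fits the $k$ outliers at $x_*$ exactly. Combine these outliers with $G\setminus I_k$ and use the triangle inequality. For $\zeta\in\mathcal M_n$ this gives
$$\hat\sigma_\zeta/\sigma\le(1-k/h)^{1/2}+Bc/L\le1-\delta/4 .$$
But $\hat\sigma_G^2/\sigma^2=1-b_G'S_Gb_G/h\to1$ in probability. So (b) forces $\mathsf P(\Gamma_n^*>\delta)\to0$. As $\delta$ is arbitrary, $\Gamma_n^*=o_P(1)$.

*Step 3. The normal equations.* Now let $k$ be the first maximizer in $\Delta_n^*$, and put $u=h^{-1/2}+d_k^*$. From here on we work on the event
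$$\mathcal A_n=(\Delta_n^*>\delta)=(|P_k|+kg_k>\delta hu).$$
Stochastic orders refer to variables restricted to $\mathcal A_n$. 'Eventually' means outside a subset of $\mathcal A_n$ with vanishing probability.

Since $|P_k|+kg_k\le(B+1)\sum_G|\varepsilon_i|\le(B+1)h$, we get $d_k^*\le(B+1)/\delta$. Step 2 then gives $k=o_P(h)$.

Use $\mathcal C(k,g_k+u,L)$ with any fixed $L$. Take a minimizer $\zeta$ and put $b=b_\zeta$. It admits $w\le k$ outliers. By (b) we have $b-b_G=o_P(h^{-1/2})$. Hence $|b|=O_P(u)$ and, by (A.3), $E(\zeta,b)=o_P(hu)$.

The outliers at $x_*$ have residual $g_k+O_P(u)$. If $w<k$, one of them is excluded from $\zeta$. If $w=k$, some member of $D$ has $|\varepsilon_i|\le g_k$. In both cases $\tau\le g_k+O_P(u)$. Since $ku=o_P(hu)$, identity (A.2) yields
$$|wg_kx_*-P_k|\le2Bkg_k+o_P(hu).\tag{A.5}$$

First take $L=0$. Then
$$|P_k|\le3Bkg_k+o_P(hu),\tag{A.6}$$
which is a statement not involving the contamination. By the definition of $\mathcal A_n$, eventually
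$$kg_k\ge\delta hu/(5B).\tag{A.7}$$
As $k=o_P(h)$, this implies $u=o_P(g_k)$.

Next take a fixed $L\ge12B$. The second coordinate of (A.5), with (A.6) and (A.7), shows that eventually $wLg_k\le6Bkg_k$. So $w\le k/2$.

*Step 4. A better sub-sample.* Given $\eta>0$, choose $K\ge1$ with $\limsup\mathsf P(2\sqrt h|b_G|>K)\le\eta$. This choice does not involve $L$. Set $L=400KB^3/\delta$. Outside an event of probability $\eta+o(1)$ we have $|b|\le Ku$, which we now assume.

Move from $b$ to $\tilde b=b+3Kue_2$. By the normal equations, the sum of squares over $\zeta$ rises by
$$9K^2u^2e_2'S_\zeta e_2\le9K^2u^2(hB^2+kL^2),$$
which is eventually at most $18K^2B^2hu^2$.

At $\tilde b$, the outliers at $x_*$ have a residual between $g_k-5LKu$ and $g_k-LKu$. The lower bound is eventually positive. Members of $I_k$ have absolute residuals of at least $g_k-4BKu\ge g_k-LKu/2$.

The set $\zeta$ contains at least $k-w$ members of $I_k$, and it excludes $k-w$ outliers at $x_*$. Exchange $k-w\ge k/2$ such pairs. By (A.7), the sum of squares eventually falls by at least
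$$\frac k2\big\{(g_k-LKu/2)^2-(g_k-LKu)^2\big\}\ge\frac{LKu\,kg_k}4\ge20K^2B^2hu^2 .$$
The fall exceeds the rise, contradicting $\zeta\in\mathcal M_n$. Hence $\limsup\mathsf P(\mathcal A_n)\le\eta$. As $\eta$ and $\delta$ are arbitrary, $\Delta_n^*=o_P(1)$. $\square$

### A.4 The permitted error distributions

Let the good sample be as in Model 2.1, and put $T(t)=\sum_G|\varepsilon_i|1_{(|\varepsilon_i|\ge t)}$. We use three published results.

**(F1)** $F\in\mathrm{DAN}$ if and only if $g_1/V\to0$ in probability as $h\to\infty$ (O'Brien, 1980). Convergence along $h=h(n)$ suffices. Indeed, any large sample is the union of two sub-samples of a common size $h(n)$, and its ratio is at most the larger of their ratios.

**(F2)** If $F\in\mathrm{DAN}$, then $\mathsf E|\varepsilon|<\infty$, $V/a_h\to1$ in probability, and $tM(t)=o\{U(t)\}$ (Giné, Götze and Mason, 1997; Csörgő, Szyszkowicz and Wang, 2003, Lemma 1). In particular, $NM(\eta a_N)=o(a_N)$ for every $\eta>0$.

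**(F3)** The uniform empirical distribution function $\mathbb U_h$ satisfies $\mathsf P\{\sup_{0<t\le1}\mathbb U_h(t)/t\ge K\}=1/K$ for $K\ge1$ (Daniels, 1945).

By (F3) and a quantile transformation, $\#\{i\in G:|\varepsilon_i|\ge t\}\le O_P(1)h\mathsf P(|\varepsilon|\ge t)$ uniformly in $t$. Integrating over the tail gives
$$T(t)\le O_P(1)\,hM(t)\quad\text{uniformly in }t.\tag{A.8}$$

**Lemma A.2.** Suppose Assumption 3.3. Let all $f_k$ equal a possibly random $v=v_n$, and put
$$\Theta_n=\sup_{u\ge0}\frac{T(v-u)}{V+hu}.$$
If $s/v+\Theta_n=o_P(1)$, then $\Delta_n^*+\Gamma_n^*=o_P(1)$. The converse holds when $v=m_n$.

**Proof.** Since $g_k\ge v-d_k^*$, we have $|P_k|+kg_k\le(B+1)T(v-d_k^*)$. So $\Delta_n^*\le(B+1)\Theta_n$. The terms of $\Gamma_n^*$ with $k\le\delta h$ are at most $\delta$. For the others, $g_k\le s/\sqrt\delta$, so $d_k^*/s$ diverges uniformly. This proves the first claim.

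For the converse, $q/h$ has a positive limit, so the term $k=q$ of $\Gamma_n^*$ shows that $s/m_n=o_P(1)$. For $u\ge m_n/2$, the ratio in $\Theta_n$ is at most $2s/m_n$, because $T\le hs$.

For $u<m_n/2$, let $k\ge1$ count the good errors with $|\varepsilon_i|\ge m_n-u$. Then $g_k\ge m_n/2$ and $d_k^*\le u$. Also $k\le4hs^2/m_n^2$, and this bound is at most $q$ with probability tending to one. On one side of zero, all good errors have size at most $m_n$. Using the intercept,
$$T(m_n-u)\le\Big|\sum_{I_k}\varepsilon_i\Big|+2km_n\le|P_k|+4kg_k\le4\Delta_n^*(V+hu).\qquad\square$$

**Proof of Theorem 3.4 and Remark 3.2.** With probability tending to one, the good errors include both signs. Outliers outside their range then satisfy $c_1>m_n$. Conversely, let $\vartheta$ be the side on which $m_n$ is attained. Errors of sign $\vartheta$ and size above $m_n$ are outside the range. By Theorem 3.3 and Lemma A.2 with $v=m_n$, it remains to show that (i)–(iii) are equivalent to
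$$s/m_n+\Theta_n=o_P(1).\tag{A.9}$$

*Sufficiency.* By (ii), $m_n$ diverges in probability. For any $F$,
$$\mathsf P\{1-F(\max_G\varepsilon_i)>K/h\}\le e^{-K},$$
and similarly in the lower tail. Hence $h\pi(m_n)=O_P(1)$. Since $a_N/N$ is regularly varying with index $-1/2$, we have $\sup_{N\ge h/K}a_N/N=O(a_h/h)$ for each $K$. Thus $\rho(m_n)=O_P(V/h)$ by (F2). Now (A.8) gives $\Theta_n\le O_P(1)\omega(m_n)=o_P(1)$.

Moreover,
$$V^2\le m_n\sum_G|\varepsilon_i|+T(m_n)^2\le m_nO_P(h)+\Theta_n^2V^2 .$$
So $s^2=O_P(m_n)$, and $s/m_n=o_P(1)$.

*Necessity.* Suppose (A.9). Since $g_1/V\le T(m_n)/V\le\Theta_n$, (F1) gives (i). The law of large numbers gives $1/s=O_P(1)$. So $m_n$ diverges, and (ii) follows.

If (iii) fails, there are $\delta>0$, $t_j\to\infty$ and $u_j\ge0$ with $M(t_j-u_j)\ge\delta\{u_j+\rho(t_j)\}$. As $h/n\to\lambda$, we can choose $n_j\to\infty$ along which $h\pi(t_j)\to1$. Along this sequence $h\rho(t_j)/a_h\to1$, and
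$$\mathsf P(m_n\le t_j)\ge\{1-\pi(t_j)\}^h-o(1)\to e^{-1}.$$
The mean $\mu_j$ of $T(t_j-u_j)$ satisfies $\mu_j\ge\delta\{1+o(1)\}(hu_j+a_h)$.

Split $T(t_j-u_j)$ according to whether $|\varepsilon_i|\ge\eta a_h$. By (F2), the large terms have a total mean of $o(a_h)=o(\mu_j)$. The sum of the other terms has variance at most $\eta a_h\mu_j\le\{\eta/\delta+o(1)\}\mu_j^2$. Since $\eta$ is arbitrary, $T(t_j-u_j)/\mu_j\to1$ in probability. On the event $m_n\le t_j$ we therefore have
$$\Theta_n\ge\frac{T(t_j-u_j)}{V+hu_j}\ge\delta+o_P(1).$$
This contradicts (A.9).

*The infeasible estimator.* If $F$ is symmetric, then $\sum_Gx_i\varepsilon_i$ has second moment at most $B^2V^2$, given the regressors and the absolute errors. This gives Assumption 3.1(iii).

Now let $F\in\mathrm{DAN}$ have mean zero, and put $z_i=\sqrt h\,S_G^{-1/2}x_i$. Then $\sum_Gz_iz_i'=hI_p$ and $|z_i|\le B/\sqrt{\kappa_n}$. In $a_h^{-1}\sum_Gz_i\varepsilon_i$, replace $\varepsilon_i$ by the centred version of $\varepsilon_i1_{(|\varepsilon_i|\le a_h)}$. By (F2), this changes the sum by $o_P(1)$.

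Given the regressors, the new sum has variance tending to $I_p$. It satisfies the Lindeberg condition, because $h\{U(a_h)-U(\eta a_h)\}/a_h^2\to0$ for every $\eta>0$. Hence $a_h^{-1}\sum_Gz_i\varepsilon_i\to\mathsf N(0,I_p)$. With (F2), this gives Assumption 3.1(iii). Since $\hat\sigma_G/(\sigma s)\to1$ in probability, Theorem 3.2(b, c) transfers the normal limit to LTS. $\square$

**Proof of Corollary 3.1.** For an eventually monotone density, $t\psi(t)\le2\int_{t/2}^t\psi\to0$.

(a) For large $t$ and $u\le t/2$, we have $M(t-u)-M(t)\le u\sup_{y\ge t/2}y\psi(y)$. For $u>t/2$, we have $M(t-u)\le2u\,\mathsf E|\varepsilon|/t$. So, uniformly in $u\ge0$,
$$M(t-u)\le M(t)+o(1)u\qquad\text{as }t\to\infty .\tag{A.10}$$
Thus $M(t)/\rho(t)\le\omega(t)\le M(t)/\rho(t)+o(1)$.

(b) Suppose (i), (ii), and let $N=\lceil1/\pi(t)\rceil$. For large $t$, symmetry gives $\mathsf P(|\varepsilon|\ge t)=2\pi(t)\le4/N$. By (F2), for every $\eta>0$,
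$$M(t)\le4\eta a_N/N+M(\eta a_N)=\{4\eta+o(1)\}\rho(t).$$
So (iii) follows from (a). $\square$

## B Comparison with the earlier conditions

In the present notation, the assumptions of Theorem 3.4 of BN are as follows.

**(B1)** $h/n\to\lambda>1/2$, $V^2=O_P(h)$, $\|\sum_{i=1}^nx_ix_i'\|=O_P(n)$, $\hat\beta_G=O_P(1)$ and $S_G^{1/2}(\hat\beta_G-\beta)=O_P(1)$.

**(B2)** For some $\xi<2-1/\lambda$, the probability that $\max_\zeta\sup_{|z|=1}\#\{i\in\zeta:|x_i'z|\le a\}>\xi h$ vanishes as $(a,n)\to(0,\infty)$.

**(B3)** $1/m_n=o_P(1)$, $g_1=O_P(m_n)$, $c_1^2\ge m_n^2\{1+o_P(1)\}$, and $m_n^2=o_P(n^\eta)$ for some $0<\eta<1/2$. For each $0<\theta<1$ there is a $C_\theta<1$ with $g^2_{\lfloor h^\theta\rfloor+1}/m_n^2\le C_\theta+o_P(1)$.

**(B4)** The order statistics $\phi_1\le\dots\le\phi_n$ of $x_i'S_G^{-1}x_i$ satisfy $\phi_n=O_P(m_n^2/h)$. For each $\delta>0$ there is an $r\in(0,1-\eta)$ with $\phi_{n-\lfloor n^r\rfloor}/\phi_n\le\delta+o_P(1)$.

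**Proof of Proposition 3.1.** Outside the event in (B2), $\kappa_n\ge a^2\{(h-q)/h-\xi\}$, where $(h-q)/h\to2-1/\lambda$. This gives Assumption 3.1(i). Parts (ii) and (iii) follow from (B1).

Since $|x_i|^2\le\|S_G\|x_i'S_G^{-1}x_i$, (B4) gives $\ell_1=O_P(m_n)$. Let $k_0=\lceil h/m_n^2\rceil$. Arguing as in Lemma A.1 of BN,
$$H_{k_0}\le\frac{\|S_G\|\phi_n}{m_n^2}\cdot\frac{m_n^2}h\big[n^r+k_0\{\delta+o_P(1)\}\big].$$
The first factor is $O_P(1)$ and does not depend on $\delta$. The rest is $\delta+o_P(1)$. So $H_{k_0}=o_P(1)$, and $\ell_{k_0}^2\le m_n^2H_{k_0}=o_P(m_n^2)$. Treating $k\le k_0$ and $k>k_0$ separately, and using $H_n=O_P(1)$, we get
$$\chi_n=\max_{k\le n}\ell_k\sqrt{H_k}/m_n=o_P(1).$$

Fix $0<\theta<1/2-\eta$. For $k\le h^\theta$, we have $W_k\le2h^\theta g_1\ell_1=o_P(\sqrt h)$ and $H_k\le h^{\theta-1}\ell_1^2=o_P(1)$.

By (B3), there is a $\gamma>0$ such that, with probability tending to one, $d_k\ge\gamma m_n$ for all $k>h^\theta$. The Cauchy–Schwarz inequality gives $W_k\le2V\sqrt{hH_k}$. For these $k$, the terms of $\Delta_n$ are at most $2V\chi_n/(\gamma\sqrt h)$, and those of $\Gamma_n$ are at most $\sqrt{H_n}\,\chi_n/\gamma$. Assumption 3.2 follows. On the same event, $R_n\le h^\theta g_1^2=o_P(\sqrt h)$. $\square$

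## C Details for the examples

**Example 4.3.** The case $\alpha=0$ follows from Corollary 3.1(b). By reflection, take $\alpha>0$, and let $\mu>0$ be the mean before centring. Mills' ratio gives
$$\log\mathsf P(\varepsilon>t)\sim\log M(t)\sim-t^2/2,\qquad\log\pi(t)\sim-(1+\alpha^2)t^2/2 .$$
Corollary 3.1(a) then settles the cases $\alpha\ne1$. For $\alpha=1$, the uncentred distribution function is $\Phi^2$, so $\pi(t)^{1/2}=\Phi(\mu-t)$ for large $t$. Also $M(t)\asymp\varphi(t+\mu)$. Hence $M(t)/\rho(t)\asymp te^{-2\mu t}\to0$.

For (4.1), let $\alpha>1$. Then $m_n=-\min_G\varepsilon_i$ with probability tending to one, and $m_n^2/\log n\to2/(1+\alpha^2)$ in probability. Let $N_n$ count the good errors above $m_n+2$. Choose $\gamma'$ strictly between $1/(1+\alpha^2)$ and $\min(\gamma,1/2)$. The upper tail estimate and Chebyshev's inequality give $N_n\ge n^{1-\gamma'}$ with probability tending to one.

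Let $L$ bound all regressors, take $\zeta\in\mathcal M_n$ and put $b=b_\zeta$. It suffices to consider $2L|b|\le1$. The normal equation for the intercept gives $|\sum_\zeta\varepsilon_i|\le Lh|b|$. Hence
$$\sum_D(\varepsilon_i+m_n)\le\sum_G\varepsilon_i-\sum_\zeta\varepsilon_i\le O_P(\sqrt h)+Lh|b| .$$
The summands on the left are non-negative. If some outlier is excluded, then $\tau\le m_n+3/2$, so $D$ contains all the errors counted by $N_n$. Otherwise $\#D=q$, and the left side is at least $qm_n-\sum_G|\varepsilon_i|$, which exceeds $h$ with probability tending to one. In both cases the left side is at least $N_n$, and (4.1) follows.

**Example 4.4.** The part of the supremum in $\omega(t)$ with $u\ge1$ is at most $\max\{M(t/2),2\mathsf E|\varepsilon|/t\}$, which vanishes. For $j\le t<j+1$ and $u<1$, the ratio is at most $M(j)/\rho(j)$, with equality at $t=j$, $u=0$. Finally, $M(j)/\rho(j)\asymp j\exp\{-\gamma^j(1-\gamma/2)\}$, which vanishes exactly when $\gamma<2$.

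**Example 4.5.** Here $s\to1$ in probability and $M(t)=2\varphi(t)$ for $t\ge0$. Suppose $v_n^2-\log n\to\infty$, so that $\sqrt hM(v_n)\to0$. By (A.8) and (A.10), $\Theta_n=o_P(1)$. Lemma A.2 and Theorem 3.3 give the oracle property. Also, $R_n\le\sum_G(\varepsilon_i^2-v_n^2)_+$, whose mean is at most $4h\varphi(v_n)/v_n=o(\sqrt h)$.

Otherwise, $v_n\le t_n=(\log n+K)^{1/2}$ along a subsequence, for some $K>0$. Let $k$ count the good errors with $|\varepsilon_i|\ge t_n$. By Mills' ratio and Chebyshev's inequality, $kt_n/\sqrt h$ has a positive limit in probability. With probability tending to one, $1\le k\le q$ and $d_k^*=0$, so $\Delta_n^*\ge kt_n/V$. Thus Theorem 3.3(c) fails.

**Example 4.6.** Assumption 3.1(ii, iii) holds with $s=1$, since $\nu,d>2$. By the moment condition and (F3), uniformly in $k$,
$$\ell_k\le O_P(1)(h/k)^{1/\nu},\qquad g_k\le O_P(1)(h/k)^{1/d}.$$
With the rearrangement inequality, these give
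$$W_k\le2\sum_{j\le k}g_j\ell_j\le O_P(1)k(h/k)^{1/\nu+1/d},\qquad H_k\le O_P(1)(k/h)^{1-2/\nu}.$$
For $k\le\log h$, this shows $W_k=o_P(\sqrt h)$.

Since $h^{1/d}/m_n=O_P(1)$, we have $d_k\ge m_n/2$ for all $k>\log h$, with probability tending to one. For these $k$,
$$W_k\ell_k/(hd_k)\le O_P(1)(k/h)^{1-2/\nu-1/d}/m_n=o_P(1).$$
So $\Delta_n=o_P(1)$. The terms of $\Gamma_n$ are at most $O_P(1)\delta^{1-2/\nu}$ for $k\le\delta h$, and $O_P(1/m_n)$ for $k>\delta h$. As $\delta$ is arbitrary, $\Gamma_n=o_P(1)$.
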